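# An Exponential Boon of Dimensionality That Depends on Divisibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Reductions from discrete integration to model counting add variables so that every solution is repeated, and then divide by a normalizing constant. Dudek, Fried and Meel freed this constant from being a power of two, and found empirically that the added dimensions pay for themselves. We prove that repetition can give an exponential gain for exact counting, and that the gain depends on the divisors of the constant.

For every integer $a\ge2$ and every $0<\gamma\le 1/3$ we construct explicit functions on $n$ variables whose solutions can each be repeated exactly $a$ times, with $O(1)$ new variables, by a linear-size free decision diagram. If each solution is instead repeated $C$ times and $a\nmid C$, a d-DNNF needs size $2^{\Omega(n^\gamma)}$, provided that either $\log C\le c\,n^{1-2\gamma}$ for a constant $c>0$, or the d-DNNF is a disjoint union of structured d-DNNFs. In the second case $C$ is arbitrary. Thus, for sums of structured monotone circuits, the single weight $1/3$ is exponentially stronger than dyadic weights of unlimited precision. With no restriction on the structure of the circuit, we obtain a polynomial $\Phi$ with 0/1 coefficients such that $2\Phi$ has a constant-free monotone circuit of size $O(n)$, while $\Phi$ needs size $2^{\Omega(\sqrt n)}$.

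## 1 Introduction

Discrete integration asks for the total weight of the solutions of a Boolean formula $F$. One way to answer it is to build a formula on more variables, in which each solution of $F$ has a number of extensions proportional to its weight. A model count and one division then give the answer. Chakraborty et al. [6] did this for dyadic weights, where the divisor is a power of two. Dudek, Fried and Meel [10] handled all rational weights by allowing other divisors. They called the success of this approach the *boon of dimensionality*.

The evidence for the boon is empirical, and it raises two questions. Can repeating solutions provably make counting easier? And is a non-dyadic divisor only a convenience in representing weights, or does it add computational power?

We study both questions for exact counting by knowledge compilation. The traces of search-based exact counters are d-DNNFs [9, 15], so d-DNNF size bounds their running time from below. In this setting the gadgets of [6, 10] cannot help: setting every gadget variable of [10] to true gives back $F$, and the gadgets of [6] can be eliminated as well. We therefore allow any reduction, and we take the uniform weight function, so that repetition is the only resource. A *$C$-fold lift* of $F$ is a formula in which every solution of $F$ has exactly $C$ extensions and no other assignment has any. Re-encodings with defined auxiliary variables are the case $C=1$.

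Our main contribution answers both questions. For each $a\ge 2$ we construct functions that have a linear-size $C$-fold lift when $a$ divides $C$. When $a$ does not divide $C$, we prove exponential lower bounds in two regimes (Theorem 2):

- for all d-DNNFs, when $\log C$ is at most about $n^{1-2\gamma}$, for any fixed $\gamma>0$; this covers every reduction that adds at most that many variables;
- for every $C$, when the d-DNNF is a disjoint union of structured d-DNNFs, each with its own variable tree. The linear-size lift is itself of this kind.

For $a=3$, repeating each solution three times is exponentially better, in both regimes, than repeating it any power of two times. In the language of circuits, each prime is a separate resource for sums of structured monotone circuits, and division by two is exponentially expensive for arbitrary constant-free monotone circuits (Theorem 3).

Since the lift is small, no lower bound that also holds for nonnegative real weights can prove these results. We prove a rigidity theorem instead (Theorem 1). Every small monotone circuit for our function must reproduce the unique solution of a fixed linear system, one of whose coordinates is $1/a$. It does so to exponential accuracy in general, and exactly when it uses few variable trees.

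**Related work.** The size of the gadgets in [6, 10] was studied by Chandran, Gajjala and Meel [7]. Bova et al. [5] separated DNNF from d-DNNF using a function of Sauerhoff [19], and DNF has recently been separated from d-DNNF [17]. In those results the small representation covers different solutions different numbers of times, so it is not a lift. The recent lower bound for negating a d-DNNF [22] holds for all monotone decomposable circuits, so it does not distinguish one set of weights from another. Choi and Darwiche [8] separated deterministic from non-deterministic arithmetic circuits on functions that are not 0/1-valued.

The closest work is by Watson [21], who considers one fixed partition of the variables. He separated nonnegative rank from binary rank exponentially for partial matrices, and by a factor of $4/3$ for total ones. He also asked about covers that use every 1-entry equally often, which are the matrix analogue of lifts. Our functions are total, and the circuit chooses its own partitions. Dyadic solutions of linear programs are studied in [1].

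We use several known tools: product decompositions of circuits [4, 20], parity constraints that penalize many partitions at once [11], and Forster's rescaling argument [12].

**Organization.** Section 2 fixes notation. Section 3 constructs the functions and their lifts. Section 4 presents the rigidity theorem, and Section 5 derives the separations. Section 6 concludes with the limitations. All proofs are in the appendix.

## 2 Notations and Preliminaries

Let $F$ be a Boolean function on a set $X$ of $n$ variables. A function $G$ on $X\cup Z$ is a *$C$-fold lift* of $F$ if $\sum_z G(x,z)=C\cdot F(x)$ for all $x$. If $F$ is satisfiable, then $C\le 2^{|Z|}$.

A *d-DNNF* is a circuit of AND and OR gates over literals, in which the children of an AND gate have disjoint variables and the children of an OR gate are mutually exclusive. It is *structured* [18] if there is a binary tree on the variables, the *vtree*, such that every AND gate splits its variables between the two subtrees of some node. A *mixture* is an OR of mutually exclusive structured d-DNNFs, whose vtrees may differ. Free binary decision diagrams (FBDDs) are d-DNNFs, and ordered ones (OBDDs) are structured.

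By a *circuit* we mean a smooth, decomposable, monotone arithmetic circuit. Its inputs are literals, and the *scope* of a gate is the set of variables below it. A product gate has two children with disjoint scopes. The children of a sum gate have equal scopes, and its wires carry positive real weights. The output has scope $X$. Size counts gates and wires.

A *parse tree* is obtained by descending from the output, taking one wire at each sum gate and both wires at each product gate. Its literals form one assignment, and its *weight* is the product of its wire weights. The value of the circuit at $x$ is the total weight of the parse trees with assignment $x$. The *shape* of a parse tree is the set of scopes of its gates. A circuit is *structured* if all its parse trees have the same shape.

**Lemma 1.** *If a $C$-fold lift of a satisfiable $F$ has a d-DNNF of size $s$, then $F$ has a circuit of size $s\cdot n^{O(1)}$ in which every parse tree has weight in $\frac1C\mathbb Z$. If the d-DNNF is a mixture, the circuit has at most $s$ shapes.*

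Throughout, $a\ge 2$ is fixed and all implied constants depend on $a$. We put
$$q=5a,\qquad r=a+4,\qquad \Sigma=\mathbb Z_q,\qquad \zeta=e^{2\pi i/q}.$$
Expectations, and norms of functions, refer to the uniform distribution.

For $\kappa\in\Sigma\setminus\{0\}$, the matrix $\left(\begin{smallmatrix}1&1\\1&\zeta^\kappa\end{smallmatrix}\right)$ has rank 2 and Frobenius norm 2. Its operator norm is therefore at most $2\rho$, for a constant $\rho<1$. Taking tensor powers, for all functions $\phi,\psi$ on $\{0,1\}^M$,
$$\big|\mathbb E\,\phi(x)\psi(y)\,\zeta^{\kappa\langle x,y\rangle}\big|\le\rho^M\|\phi\|\|\psi\|. \tag{1}$$
Summing over $\kappa\neq0$ gives, for every $b\in\Sigma$,
$$\big|\mathbb E\,\phi(x)\psi(y)\,(q\,1_{\langle x,y\rangle\equiv b}-1)\big|\le q\rho^M\|\phi\|\|\psi\|. \tag{2}$$
We call a function of the form $\phi(x)\psi(y)$ *rank-one*.

## 3 From Fractional Covers to Boolean Functions

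Suppose that $F_1+F_2+F_3=2F$ and that each $F_i$ has a small OBDD in its own order. Two new variables that select $i$ then give a small 2-fold lift. To count each solution only once, a circuit must break the tie between the two functions that accept it. We construct a finite pattern in which ties cannot be broken, and then force every small circuit to follow that pattern.

**The pattern.** A *line* in $\Sigma^r$ is obtained by fixing all coordinates but one, its *direction* $j(\ell)$. A *plane* is obtained by fixing all but two.

**Lemma 2.** *There are sets $P\subseteq S\subseteq\Sigma^r$ with the following properties.*

1. *The function $a\cdot 1_S$ is a sum of indicators of lines, with repetition allowed.*
2. *No plane contained in $S$ meets $P$.*
3. *Let $\mathcal L$ be the set of lines that are contained in $S$ and meet $P$. The real linear system*
$$\sum_{\ell\in\mathcal L:\ v\in\ell}\theta_\ell=1\qquad(v\in P) \tag{3}$$
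*has a unique solution. Its entries lie in $[0,1]$, and $\theta_{\ell^*}=1/a$ for some $\ell^*\in\mathcal L$.*

The pattern starts from $a$ lines through one point, whose weights are tied together by further lines. Three extra coordinates raise every partly covered point to full coverage without creating new lines through $P$.

**The function.** Fix the constants
$$\delta=\tfrac1{18}\log_2(1/\rho),\qquad \eta=\tfrac1{10}\,2^{-(r+1)/\delta}.$$
The function has two integer parameters $m$ and $w\geq 2$, and we write $M=mw$.

Let $\Gamma$ be a $D$-regular bipartite multigraph with $N$ vertices on each side and second singular value at most $\eta D$. Here $D\ge r$ is a constant, $N=\Theta(M)$, and $N\ge(2r+2)M/\eta$. The bipartite double cover of a constant power of a Margulis expander is an explicit choice [13].

Replace each of the $DN$ edges of $\Gamma$ by a *path* of $r$ edges, coloured $1,\dots,r$ from left to right. The original vertices are called *terminals*. From now on, "edge" and "vertex" refer to the subdivided graph.

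Each edge $e$ carries two strings of $w$ *data variables*: $x_e$ at its left end and $y_e$ at its right end. The *block* $B_\nu$ of a vertex $\nu$ consists of all data variables located at $\nu$. Each vertex also has one *check variable* $c_\nu$. Define
$$u_j=\sum_{e\text{ of colour }j}\langle x_e,y_e\rangle \bmod q,\qquad u=(u_1,\dots,u_r).$$
The function $F_{m,w}$ is true exactly when $u\in S$ and every $c_\nu$ equals the parity of $B_\nu$. Its number of variables satisfies $2rDNw\le n\le 3rDNw$, so $n=\Theta(mw^2)$.

Deleting any one colour breaks the graph into pieces of constant size. A decision diagram can therefore track any $r-1$ coordinates of $u$, which is enough to test membership in a line.

**Lemma 3.** *The function $a\cdot F_{m,w}$ is a sum of $O(1)$ Boolean functions, each with an OBDD of constant width. Hence $F_{m,w}$ has an $a$-fold lift with $O(1)$ added variables that has both an FBDD and a mixture of size $O(n)$.*

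## 4 Small Circuits Must Divide by $a$

Our central result applies to circuits with arbitrary positive real weights.

**Theorem 1.** *There are constants $\epsilon>0$, $m_0$ and $w_0$ such that the following holds for all $m\ge m_0$ and $w\ge w_0$. Every circuit of size at most $2^{\epsilon w}$ that computes $F_{m,w}$ has a set of parse trees whose total weight $\theta$ satisfies*
$$|\theta-1/a|<2^{-m/3}/a .$$
*If the circuit has at most $2^{m/3}$ shapes, there is such a set with $\theta=1/a$.*

The proof first sorts the parse trees by the coordinate of $u$ that they fail to track. It then turns the sorted sums into a solution of (3).

**Sorting the parse trees.** We begin with a standard kind of decomposition, stated so that it keeps track of shapes.

**Lemma 4.** *Let a circuit of size $s$ on $n$ variables have $\tau$ shapes, and let $1\le L\le n/2$ be an integer. Its parse trees can be divided into at most $(s+1)^L$ groups with the following property. The function computed by each group, called a* term, *is a product of nonnegative functions on the parts of a partition of $X$. Every part has at most $4n/L$ variables, and at most $\tau$ distinct partitions occur.*

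The check variables make a term negligible if it splits many blocks. Expansion forces every other term to cut many edges, and property 2 of Lemma 2 forces nearly all of those edges to have one colour. A random restriction to $m$ edges of each colour then gives the following structure. Put $R=\lfloor 2^{3\delta M}\rfloor$.

**Lemma 5.** *For a circuit as in Theorem 1, one can fix some data variables so that the remaining ones range over $\Omega=\Omega_1\times\dots\times\Omega_r$, where $\Omega_j=\{0,1\}^M\times\{0,1\}^M$ and $u_j$ is the inner product on $\Omega_j$ plus a constant. Moreover, there are functions $H_1,\dots,H_r,E:\Omega\to[0,1]$ such that:*

1. *Every value of $H_j$ is the total weight of a set of parse trees.*
2. *$H_j$ is a sum of fewer than $R$ functions $f\cdot\Theta$. Here $f$ is a rank-one function on $\Omega_j$, $\Theta$ depends only on the other factors of $\Omega$, and both take values in $[0,1]$.*
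3. *For each $v\in P$, we have $\sum_{\ell\in\mathcal L:\,v\in\ell}H_{j(\ell)}=1-E$ wherever $u=v$.*
4. *$\mathbb E\,E\le 4\cdot2^{-m}$, and $E=0$ if the circuit has at most $2^{m-2}$ shapes.*

**Moving between fibres.** Item 3 resembles the system (3), but its equations hold on disjoint sets $\{u=v\}$. To combine them we must identify these sets in a way that $H_j$ does not notice when only $v_j$ changes. We give two such identifications, both linear.

In the next two lemmas, $u$ denotes the inner product on $\{0,1\}^M\times\{0,1\}^M$ plus a constant, modulo $q$. The functions $f_1,\dots,f_R$ are rank-one with values in $[0,1]$. The first identification is approximate, and it tolerates the error term $E$.

**Lemma 6.** *There are linear maps $U_b$, for $b\in\Sigma$, from real functions into a common Euclidean space, such that for all $h,i,b,b'$,*
$$\|U_bh\|^2=q\,\mathbb E[h^2 1_{u=b}],\qquad \|U_bf_i-U_{b'}f_i\|\le\sqrt{2qR\rho^M}.$$

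The second is exact, and this is what removes all dependence on the precision of the weights.

**Lemma 7.** *Suppose that $5q^3R^{3/2}\rho^M<1$, and let $b^*\in\Sigma$. There are a point $\omega^*$ with $u(\omega^*)=b^*$ and functionals $\lambda_b$, for $b\in\Sigma$, with the following properties. Each $\lambda_b$ is a linear combination of evaluations at points where $u=b$. The functional $\lambda_{b^*}$ is evaluation at $\omega^*$. Finally, $\lambda_b(f_i)=f_i(\omega^*)$ for all $b$ and $i$.*

Applying tensor products of these maps to item 3 gives an approximate vector-valued solution of (3) in the first case, and an exact real solution in the second. Uniqueness then yields Theorem 1.

## 5 Consequences for Model Counting

If $a\nmid C$, every multiple of $1/C$ is at distance at least $1/(aC)$ from $1/a$. Theorem 1 therefore gives the separation between lifts.

**Theorem 2.** *Fix $a\ge2$ and $0<\gamma\le1/3$. There is a constant $c>0$ and, for infinitely many $n$, an explicit function $F$ on $n$ variables such that the following holds for every positive integer $C$.*

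1. *If $a\mid C$, then $F$ has a $C$-fold lift with $O(\log C)$ added variables that has an FBDD and a mixture of size $O(n+\log C)$.*
2. *If $a\nmid C$, then every d-DNNF for every $C$-fold lift of $F$ has size at least $2^{cn^\gamma}$, provided that $C\le2^{cn^{1-2\gamma}}$ or that the d-DNNF is a mixture.*

For example, take $a=3$ and $\gamma=1/200$. A reduction that adds $O(1)$ variables and divides by 3 produces a linear-size FBDD. Any lift that adds at most $cn^{0.99}$ variables and divides by a power of two needs a d-DNNF of size $2^{n^{\Omega(1)}}$.

The same theorem shows that the arithmetic nature of the weights matters even when the function being computed is 0/1-valued.

**Theorem 3.** *Fix $a\ge 2$.*

1. *There are explicit Boolean functions on $n$ variables that are computed by a sum of $O(1)$ structured circuits of size $O(n)$, with no weights other than $1$ and $1/a$. For every subring $\mathcal R$ of the reals that contains $1$ but not $1/a$, any sum of structured circuits with weights in $\mathcal R$ that computes them has size $2^{\Omega(n^{1/3})}$.*
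2. *There are explicit multilinear polynomials $\Phi$ in $2n$ variables, with coefficients in $\{0,1\}$, such that $a\Phi$ has a constant-free monotone arithmetic circuit of size $O(n)$. Every monotone arithmetic circuit for $\Phi$ with nonnegative integer constants has size $2^{\Omega(\sqrt n)}$. So does every d-DNNF for the Boolean function whose solutions are the monomials of $\Phi$.*

Every subring of $\mathbb Q$ is generated by the reciprocals of the primes that it inverts. Part 1 therefore settles the comparison of all such rings: sums of structured circuits over $\mathcal R'$ polynomially simulate those over $\mathcal R$ if and only if $\mathcal R\subseteq\mathcal R'$.

## 6 Conclusion

For compilation-based exact counting, adding dimensions in order to repeat solutions can give an exponential gain. Within the two regimes of Theorem 2, allowing non-dyadic divisors is a further exponential gain.

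One case remains open. We do not rule out a small d-DNNF that has both a multiplicity above the bound of Theorem 2 and exponentially many shapes. Hrubeš [14] showed that tiny perturbations of monotone computations can encode computations with subtraction. This suggests that closing the case requires lower bounds for circuits with subtraction.

Our results also say nothing about hashing-based approximate counters, which were the subject of the experiments in [10]. Finally, the functions are designed for the separation and the constants are large. Whether useful lifts can be found automatically for practical formulas is a natural next question.

## Broader Impact

This work is theoretical. It identifies a kind of preprocessing that can, in principle, speed up exact counters, and it involves no data.

## A Full Proofs

### A.1 Proof for Lemma 1

For a gate $g$, let $N_g(x)$ count the assignments to the variables of $Z$ below $g$ that, together with $x$, satisfy $g$. At an AND gate these functions multiply. At an OR gate they add, once each child's function is doubled for every variable of $Z$ that is below the gate but not below that child.

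A gate with no variable of $X$ below it gives an integer constant, which becomes a wire weight. Gates that compute zero are deleted. Variables of $X$ missing from a child of a sum are supplied by factors $x+\neg x$. Treat the output in the same way, and place the weight $1/C$ above it. The result computes $F$, and all its other weights are integers.

For a structured d-DNNF, attach the factors $x+\neg x$ along its vtree restricted to $X$. All parse trees then have the shape of that tree. A mixture has at most $s$ structured components. ∎

### A.2 Proof for Lemma 2

First work in $\Sigma^{a+1}$, with unit vectors $e_0,\dots,e_a$. The *core lines* are listed below, with $t$ ranging over $\Sigma$.

| Line | Points | Index | Weight |
|---|---|---|---|
| $\alpha_i$ | $te_i$ | $1\le i\le a$ | $1/a$ |
| $\beta_i$ | $e_i+te_0$ | $1\le i\le a$ | $1-1/a$ |
| $\ell^1_i$ | $ie_0+te_1$ | $2\le i\le a$ | $1/a$ |
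| $\ell^2_i$ | $ie_0+2e_1+te_i$ | $2\le i\le a$ | $1-1/a$ |
| $\ell^3_i$ | $ie_0+e_i+te_1$ | $2\le i\le a$ | $1/a$ |

The $\alpha_i$ lie in the layer where coordinate 0 equals 0, and the $\ell_i^k$ lie in the layer where it equals $i$. Inspecting each layer gives all crossings. All the $\alpha_i$ meet at the origin. Every other crossing involves exactly two lines, which are consecutive in one of the chains
$$\alpha_1,\ \beta_1,\ \ell_i^1,\ \ell_i^2,\ \ell_i^3,\ \beta_i,\ \alpha_i\qquad(2\le i\le a). \tag{4}$$
Let $g(p)$ be the total weight of the core lines through $p$. Then $g=1$ at the crossings, $0<g<1$ at the other points of core lines, and $g=0$ elsewhere. There are fewer than $q$ core lines. Their union therefore contains no other line and no plane.

In $\Sigma^3$, let $\Pi$ be the union of the three pairwise disjoint lines
$$(1,*,0),\qquad(0,1,*),\qquad(*,0,1).$$
They extend the familiar partition of the not-all-equal function into three edges of the cube. The set $\Pi$ avoids the origin but meets each of the three axes. Define
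$$S=\{(p,z):0<g(p)<1\}\cup\{(p,z):g(p)=1,\ z\notin\Pi\},\qquad P=\{(p,0):g(p)=1\}.$$

*Property 1.* With $\chi(p)=1_{0<g(p)<1}$, we have
$$1_S(p,z)=g(p)\big(1-1_\Pi(z)\big)+\chi(p)\,g(p)\,1_\Pi(z)+\chi(p)\big(1-g(p)\big).$$
The first summand is a combination of copies of the core lines, one copy for each $z\notin\Pi$. For each $p$, the second is a multiple of the three lines of $\Pi$. For each $p$, the third is a multiple of a partition of $\Sigma^3$ into parallel lines. All coefficients are nonnegative multiples of $1/a$.

*Property 2.* Let $v\in P$. The line through $v$ in any of the last three directions leaves $S$, because $\Pi$ meets each axis. So a line or plane in $S$ through $v$ lies in the union of the core lines, with $z=0$. Hence there is no such plane, and $\mathcal L$ consists of the core lines with $z=0$.

*Property 3.* By (3), the values along each chain (4) alternate between $\theta_{\alpha_1}$ and $1-\theta_{\alpha_1}$. Thus all $\theta_{\alpha_i}$ are equal, and the equation at the origin makes them $1/a$. The weights in the table are therefore the only solution. Take $\ell^*=\alpha_1$. ∎

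### A.3 Proof for Lemma 3

For a line $\ell$ of direction $j$, let $F_\ell$ be true when $u\in\ell$ and all check variables are correct. By Lemma 2, $aF_{m,w}=\sum_{i=1}^kF_{\ell_i}$ for a list of $k=O(1)$ lines.

Delete the edges of colour $j$. Each remaining component has at most $1+Dr$ vertices. Process the components one at a time. Within a component, read $x_e$ and $y_e$ in interleaved order for each of its edges. Then read the colour-$j$ strings located in it, and then its check variables.

It suffices to remember the partial sums $u_i$ for $i\ne j$, one pending bit, and one parity for each vertex of the current component. So $F_\ell$ has an OBDD of constant width.

Let $\lceil\log_2k\rceil$ new variables encode an index $i$. The function $\bigvee_{i=1}^k\big([Z=i]\wedge F_{\ell_i}\big)$ is an $a$-fold lift. It is a mixture as written, and testing $Z$ first gives an FBDD. ∎

### A.4 Proof for Lemma 4

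Let $k=\lceil n/L\rceil\ge2$. In a parse tree, pass loads upward as follows. An input passes 1, and a sum gate passes what it receives. A product gate adds what it receives. If the total is at least $k$, the gate is *marked* and passes 0; otherwise it passes the total.

Cutting above the marked gates divides the parse tree into fragments. Each fragment has fewer than $2k\le4n/L$ inputs, and at most $L$ gates are marked. Group the parse trees by their set of marked gates. There are at most $(s+1)^L$ groups.

The marked gates of a parse tree have distinct scopes, nested as in the tree. So the set of marked gates determines the variables of each fragment, and which marked gates hang from it. Whether a fragment obeys the marking rule depends only on that fragment. The parse trees of a group are therefore obtained by choosing the fragments independently, and their sum factors over the parts. The top fragment may have no variables, in which case it contributes a constant.

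Finally, the partition is determined by the shape of any parse tree in the group. ∎

### A.5 Proof for Lemma 5

Put $\Lambda=\lceil24r^2/\eta\rceil$, $L=\Lambda m$ and $\epsilon=\delta/(4\Lambda)$. Throughout, $w_0$ is a sufficiently large constant. Lemma 4 writes $F_{m,w}$ as a sum of $\sigma\le 2^{\delta M/2}$ terms. Every part has at most $12rDNw/L$ variables.

Each term $T$ satisfies $0\le T\le F_{m,w}$, so it vanishes unless all check variables are correct. Summing out the check variables makes $T$ a function of the data variables that still factors over the parts. We regard it as such from now on.

A vertex is *split* by $T$ if its block meets two parts. An edge is *cut* if neither endpoint is split and the two blocks lie in different parts. Let $J(T)$ be the set of colours with at least $\eta N$ cut edges. Call $T$ *relevant* if it splits fewer than $\eta N$ vertices and $|J(T)|\le1$.

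**Step 1: a relevant term has one colour.** Call a path *regular* for $T$ if it has no split vertex, its terminals lie in different parts, and none of its edges with colour outside $J(T)$ is cut. We count the irregular paths of a relevant term.

- At most $\eta DN$ paths contain a split vertex.
- At most $r\eta N\le\eta DN$ paths contain a cut edge with colour outside $J(T)$.
- Let $A_l$ and $A_l'$ be the left and right terminals whose blocks lie in part $l$. A terminal block has $Dw$ variables, so $|A_l|\le 12rN/L\le\eta N$. By the expander mixing lemma [13], the number of paths with both terminals in one part is at most
$$\sum_l\Big(\frac{D|A_l||A_l'|}{N}+\eta D\sqrt{|A_l||A_l'|}\Big)\le2\eta DN .$$

So at most $4\eta DN<DN$ paths are irregular. A regular path has a cut edge, whose colour must lie in $J(T)$. Hence $J(T)$ consists of exactly one colour $j(T)$, and the edge of that colour is cut on every regular path.

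**Step 2: other terms are negligible.** For $v\in P$, say that $T$ is *allowed at $v$* if it is relevant and the line through $v$ in direction $j(T)$ lies in $S$. We claim that if $T$ is not allowed at $v$, then
$$\Pr[T\ne0,\ u=v]\le2^{-\eta N}. \tag{5}$$

Suppose first that $T$ splits at least $\eta N$ vertices. For each split vertex $\nu$, choose a part that meets $B_\nu$ and does not contain $c_\nu$. Before the check variables are summed out, the support of $T$ is a product set over the parts. On it, the parity of the variables of $B_\nu$ in the chosen part equals a function of the other parts, so it is constant. These are parity constraints on disjoint nonempty sets of data variables, and (5) follows.

Otherwise, either $|J(T)|\ge2$, or $J(T)$ is a single direction whose line through $v$ leaves $S$. In both cases, using property 2 of Lemma 2 in the first, some $v'\notin S$ agrees with $v$ outside $J(T)$.

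Let $I=1_{T\neq0}$, which also factors over the parts. Consider $\kappa\in\Sigma^r$ with $\kappa_j\ne0$ for some $j\in J(T)$. Divide the parts into two classes so that at least half of the cut edges of colour $j$ join the two classes; a random division achieves this on average. Fix all data variables outside these edges. Then (1) gives
$$\big|\mathbb E\,I\zeta^{\kappa\cdot u}\big|\le\rho^{\eta Nw/2}.$$
All other $\kappa$ contribute equally to the Fourier expansions of $\mathbb E[I\,1_{u=v}]$ and $\mathbb E[I\,1_{u=v'}]$. The second expectation is zero because $v'\notin S$. So the first is at most $2\rho^{\eta Nw/2}\le2^{-\eta N}$, which proves (5).

**Step 3: choosing the live edges.** Choose $rm$ distinct paths one after another, uniformly at random, in $r$ batches of $m$. On each path of batch $i$, declare the edge of colour $i$ *live*. The strings on the live edges of colour $i$ form $\Omega_i$.

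Fix a relevant term $T$. A chosen path is *bad* if it is irregular. It is also bad if an endpoint of its live edge lies in the same part as an endpoint of the live edge of an earlier regular chosen path.

A path with a vertex whose block lies in a given part has at least $w$ of its own variables in that part. So each part accounts for at most $12rDN/L$ paths. Earlier choices occupy at most $2rm$ parts, which account for at most $24r^2mDN/L\le\eta DN$ paths.

At least $DN/2$ paths are always available. Given the past, the next path is therefore bad with probability at most $2(4\eta+\eta)=10\eta$. Call $T$ *good* if fewer than $\delta m$ chosen paths are bad. Then
$$\Pr[T\text{ is not good}]\le2^{rm}(10\eta)^{\delta m}=2^{-m}. \tag{6}$$
Goodness depends only on the live edges and on the partition of $T$.

**Step 4: fixing the other variables.** Assign the data variables outside the live edges uniformly at random. Let $H_j$ be the sum of the good terms with $j(T)=j$. Let $E$ be the sum of the relevant terms that are not good. These functions take values in $[0,1]$, and item 1 holds. Consider three failure events.

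- For some $v\in P$, a term that is not allowed at $v$ is nonzero at a point of $\Omega$ with $u=v$. By (5) and a union bound over the $2^{2rM}$ points of $\Omega$, this has probability at most $2^{2rM}\sigma|P|2^{-\eta N}\le|P|2^{-M}\le1/4$.
- The mean of $E$ on $\Omega$ exceeds $4\cdot2^{-m}$. By (6), the expectation of this mean is at most $2^{-m}\sum_T\mathbb E\,T\le2^{-m}$. So this event has probability at most $1/4$.
- The circuit has at most $2^{m-2}$ shapes and some relevant term is not good. By (6) and a union bound over partitions, this has probability at most $1/4$.

Fix a choice that avoids all three. Item 4 holds. Item 3 also holds, because where $u=v\in P$ the terms sum to 1 and only allowed terms are nonzero.

For item 2, let $T$ be good with $j(T)=j$. Write it as a sum over the at most $2^{2\delta M}$ assignments to the live edges of its bad paths. The remaining live edges occupy pairwise disjoint sets of parts. For those of colour $j$, the strings $x_e$ and $y_e$ lie in different parts. The indicator of an assignment is a product over single variables.

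Each summand therefore has the form $f\cdot\Theta$, with $f$ rank-one on $\Omega_j$. The two factors are nonnegative, depend on disjoint variables, and have product at most 1. So they can be scaled to take values in $[0,1]$. In total there are at most $\sigma2^{2\delta M}<R$ summands. ∎

### A.6 Proof for Lemma 6

Let $A^b$ be the Gram matrix of the functions $\sqrt q\,1_{u=b}f_i$. Each product $f_if_{i'}$ is rank-one and bounded by 1. By (2), the entries of $A^b-A^{b'}$ are at most $2q\rho^M$ in absolute value. So its operator norm is at most $2qR\rho^M$.

For positive semidefinite matrices, $\|\sqrt A-\sqrt{A'}\|\le\sqrt{\|A-A'\|}$ in operator norm [3, Theorem X.1.1]. Hence corresponding columns of $\sqrt{A^b}$ and $\sqrt{A^{b'}}$ are at distance at most $\sqrt{2qR\rho^M}$.

The columns of $\sqrt{A^b}$ have Gram matrix $A^b$. So there is a linear isometry from the span of the functions $\sqrt q\,1_{u=b}f_i$ into $\mathbb R^R$ that sends the $i$th function to the $i$th column. Extend it to an isometry $L^2\to\mathbb R^R\oplus L^2$ by mapping the orthogonal complement identically into the second summand. Let $U_b$ be multiplication by $\sqrt q\,1_{u=b}$ followed by this isometry. ∎

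### A.7 Proof for Lemma 7

We use the following theorem on radial isotropic position [16]; see also [2, 12].

> Suppose that a finite list of nonzero vectors in $\mathbb R^d$ has less than a fraction $\dim W/d$ of its members in each subspace $W$ with $0<\dim W<d$. Then there is an invertible $A$ such that the unit vectors $Av/\|Av\|$ have second-moment matrix $I/d$.

**Claim.** *If a real matrix $f(x,y)$ of rank at most $R$ vanishes wherever $u=b$, then at most a fraction $2qR^{3/2}\rho^M$ of its entries are nonzero.*

Let the fraction be $\pi>0$, and write $f(x,y)=\langle s_x,t_y\rangle$ with vectors in $\mathbb R^R$. The rows in which at least a fraction $\pi/2$ of the entries are nonzero form a set $X_0$ of density at least $\pi/2$.

Among the nonzero subspaces $V$ that maximize $|\{x\in X_0:s_x\in V\}|/\dim V$, choose one of least dimension $d$. Let $X_1=\{x\in X_0:s_x\in V\}$. Its density is $\mu_1\ge\pi/(2R)$. By the choice of $V$, the vectors $s_x$ with $x\in X_1$ satisfy the hypothesis of the theorem inside $V$. Let $A$ be the resulting map. The columns that are not identically zero on $X_1$ form a set $Y_1$ of density $\mu_2\ge\pi/2$.

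For $x\in X_1$, let $\hat s_x$ be the unit vector along $As_x$. For $y\in Y_1$, let $\hat t_y$ be the unit vector along $A^{-\top}\mathrm{proj}_V t_y$. Set these vectors to zero for all other $x$ and $y$.

The function $\hat f=\langle\hat s_x,\hat t_y\rangle^2$ vanishes wherever $u=b$. By isotropy, $\mathbb E\hat f=\mu_1\mu_2/d$. Expand $\hat f=\sum_{i,i'}(\hat s_{x,i}\hat s_{x,i'})(\hat t_{y,i}\hat t_{y,i'})$, and apply (2) and the Cauchy–Schwarz inequality:
$$\frac{\mu_1\mu_2}{d}=\big|\mathbb E\,\hat f\,(q1_{u=b}-1)\big|\le q\rho^M\sqrt{\mu_1\mu_2}.$$
Thus $\pi/(2\sqrt R)\le\sqrt{\mu_1\mu_2}\le qR\rho^M$, which proves the claim.

Now let $\mathcal V$ be the span of $f_1,\dots,f_R$. Let $\mathcal V_b$ be the subspace of its members that vanish wherever $u=b$. A generic member of $\mathcal V_b$ is nonzero at every point where some member is nonzero, and it has rank at most $R$.

By the claim, the points at which a member of some $\mathcal V_b$ is nonzero have density at most $2q^2R^{3/2}\rho^M<2/(5q)$. By (2), $\Pr[u=b^*]\ge1/(2q)$. So there is a point $\omega^*$ with $u(\omega^*)=b^*$ at which every $\mathcal V_b$ vanishes.

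The space $\mathcal V_b$ is the common kernel in $\mathcal V$ of the evaluations at points with $u=b$. Evaluation at $\omega^*$ vanishes on this kernel. On $\mathcal V$ it therefore equals a linear combination $\lambda_b$ of those evaluations. For $b=b^*$, take evaluation at $\omega^*$ itself. ∎

### A.8 Proof for Theorem 1

Apply Lemma 5. By the choice of $\delta$, we have $R^3\rho^M\le\rho^{M/2}$. For large $w_0$ this is at most $2^{-m}$, and the hypothesis of Lemma 7 holds.

For each $j$, apply Lemmas 6 and 7 on $\Omega_j$ to the rank-one functions in item 2 of Lemma 5, together with the constant function 1. Let $(\theta_\ell)$ be the solution of (3), and fix $v^*\in\ell^*\cap P$.

**The approximate statement.** For $v\in\Sigma^r$ let $U_v=U_{1,v_1}\otimes\dots\otimes U_{r,v_r}$, where $U_{j,b}$ is the map of Lemma 6 on $\Omega_j$. Then, for every function $h$ on $\Omega$,
$$\|U_vh\|^2=q^r\,\mathbb E[h^21_{u=v}].$$
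For $\ell\in\mathcal L$ put $h_\ell=H_{j(\ell)}-\theta_\ell$. It is a sum of at most $R$ functions $f\cdot\Theta$, where $f$ is on the list for $\Omega_{j(\ell)}$ and $|\Theta|\le1$. Two points $v,v'\in\ell$ differ only in coordinate $j(\ell)$, so Lemma 6 gives
$$\|U_vh_\ell-U_{v'}h_\ell\|\le R\,q^{(r-1)/2}\sqrt{2qR\rho^M}=O(2^{-m/2}). \tag{7}$$

Choose one point $v(\ell)$ on each line, with $v(\ell^*)=v^*$, and put $\xi_\ell=U_{v(\ell)}h_\ell$. For $v\in P$, item 3 of Lemma 5 gives $\sum_{\ell\ni v}h_\ell=-E$ wherever $u=v$. Also $\mathbb E\,E^2\le4\cdot2^{-m}$. Together with (7), this gives
$$\Big\|\sum_{\ell\in\mathcal L:\ v\in\ell}\xi_\ell\Big\|=O(2^{-m/2})\qquad(v\in P).$$

The system (3) has a unique solution, so its coefficient matrix has a left inverse. That matrix depends only on $a$. Applying the left inverse gives $\|\xi_{\ell^*}\|=O(2^{-m/2})$, that is,
$$\mathbb E\big[(H_{j(\ell^*)}-1/a)^2\,1_{u=v^*}\big]=O(2^{-m}).$$
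By (2), $\Pr[u=v^*]\ge(2q)^{-r}$. So some value of $H_{j(\ell^*)}$ is within $O(2^{-m/2})$ of $1/a$. For large $m_0$ this distance is less than $2^{-m/3}/a$. By item 1 of Lemma 5, that value is the total weight of a set of parse trees.

**The exact statement.** If there are at most $2^{m/3}\le2^{m-2}$ shapes, then $E=0$. On $\Omega_j$ use Lemma 7 with $b^*=v_j^*$, obtaining a point $\omega_j^*$ and functionals $\lambda_{j,b}$. Put $\lambda_v=\lambda_{1,v_1}\otimes\dots\otimes\lambda_{r,v_r}$. This functional uses only points with $u=v$, and $\lambda_v(1)=1$.

By item 2 of Lemma 5, $\lambda_v(H_j)$ does not depend on $v_j$. So for each $\ell\in\mathcal L$, the number $\theta'_\ell=\lambda_v(H_{j(\ell)})$ is the same for all $v\in\ell$. Applying $\lambda_v$ to item 3 shows that $(\theta'_\ell)$ solves (3). By uniqueness, $\theta'_{\ell^*}=1/a$.

Finally, $\lambda_{v^*}$ is evaluation at $(\omega_1^*,\dots,\omega_r^*)$. So $H_{j(\ell^*)}$ equals $1/a$ at that point. ∎

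### A.9 Proof for Theorem 2

Take $F=F_{m,w}$ with $m=\lceil w^{(1-2\gamma)/\gamma}\rceil\ge w$. Then $w=\Theta(n^\gamma)$ and $m=\Theta(n^{1-2\gamma})$.

For part 1, conjoin the lift of Lemma 3 with a chain formula [6, 10] on fresh variables that has exactly $C/a$ solutions. This formula has $O(\log C)$ variables and an OBDD of size $O(\log C)$.

For part 2, suppose that the d-DNNF has size $s<2^{cn^\gamma}$. For small $c$ and large $n$, Lemma 1 gives a circuit of size at most $2^{\epsilon w}$ in which every set of parse trees has total weight in $\frac1C\mathbb Z$. Since $a\nmid C$, every such total is at distance at least $1/(aC)$ from $1/a$.

If $C\le2^{cn^{1-2\gamma}}\le2^{m/3}$, this contradicts the first statement of Theorem 1. If the d-DNNF is a mixture, the circuit has at most $s\le2^{m/3}$ shapes, and this contradicts the second. ∎

### A.10 Proof for Theorem 3

For part 1 take $m=w$, so that $n=\Theta(w^3)$. Each OBDD of Lemma 3 is a structured circuit with unit weights. Adding them with weight $1/a$ gives the upper bound.

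A sum of structured circuits of size $s$ has at most $s$ shapes. If its weights lie in $\mathcal R$, so does the total weight of any set of parse trees. Since $1/a\notin\mathcal R$, Theorem 1 gives $s>\min\{2^{\epsilon w},2^{w/3}\}$.

For part 2 take $m=m_0$, so that $n=\Theta(w^2)$, and let
$$\Phi=\sum_{x:\,F_{m,w}(x)=1}\ \prod_{i=1}^n t_{i,x_i}.$$
Lemma 3 gives a constant-free monotone circuit of size $O(n)$ for $a\Phi$.

Now consider a monotone arithmetic circuit for $\Phi$ with nonnegative integer constants. Remove the gates that compute zero or do not feed the output. For each remaining gate there is a monomial whose product with any monomial of that gate is a monomial of $\Phi$. So all monomials of the gate use the same indices $i$, each exactly once.

Reading $t_{i,1}$ as $x_i$ and $t_{i,0}$ as $\neg x_i$ therefore gives a circuit for $F_{m,w}$ in the sense of Section 2. It has integer weights, and its size is larger by at most a constant factor. No integer is within $2^{-m/3}/a$ of $1/a$, so Theorem 1 shows that its size exceeds $2^{\epsilon w}=2^{\Omega(\sqrt n)}$. The bound for d-DNNFs follows in the same way from Lemma 1 with $C=1$. ∎
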